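\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Analysis of Successive Elimination\\ for Max-Min Grouped Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of Wang and Scarlett's instance-dependent bound for successive elimination in max-min grouped bandits, with the same gaps, constants, and error probability, and with arbitrary overlaps between groups. The idea is that every surviving group has a confidence interval as accurate as that of a surviving arm. The three gaps are then read off from the two elimination tests, with no case analysis. We also prove the required confidence bound and its inversion, so the only outside tool is Doob's maximal inequality. Like the original proof, ours takes elimination to be permanent. We show separately that the bound is false if eliminated arms may return.
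\end{abstract}

\section{Introduction}

In a pure-exploration multi-armed bandit problem, a learner samples noisy arms until it can confidently answer a question about their means. In the \emph{max-min grouped} problem of Wang and Scarlett \cite{WS}, the arms form groups that may overlap, each group is valued at its smallest mean, and the question is which group has the largest value.

The main upper bound of \cite{WS}, their Theorem~1, concerns a successive elimination algorithm. Its proof determines \emph{why} each arm stops being pulled. The reason depends on whether the arm lies in the optimal group and on which of three gaps is largest, and the cases are argued separately. We instead consider an arm that is \emph{still} being pulled. It has passed every test, so all three of its gaps can be bounded at once.

\subsection{Related Work}

Successive elimination for the best arm was analyzed in \cite{EMM}. Bounding a surviving arm's gap by four times the confidence radius is a textbook device (e.g., \cite[Sec.~1.3]{Sli}), and it is used for a multi-objective grouped problem in \cite[Lemma~B.13]{SBK}. The confidence radius and its inversion come from \cite{JMNB,JN}. Our proofs of these two facts are a standard peeling argument and a direct substitution.

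Max-min identification predates \cite{WS} in the literature on game trees. Elimination algorithms were given by Teraoka, Hatano, and Takimoto \cite{THT}, and by Garivier, Kaufmann, and Koolen \cite{GKK}, whose depth-two setting corresponds to disjoint groups. The closest arguments to ours are those of Kaufmann and Koolen \cite{KK} and Huang et al.\ \cite{HASM}, the latter allowing shared leaves. Both propagate confidence intervals through minima and maxima, an idea that we adopt, and both bound the gap of a leaf at the moment it is sampled. Their algorithms choose a leading move, a challenger, and representative leaves, and their analyses depend on those choices. None of these objects is needed here.

Lau et al.\ \cite{LLSS} adapt the algorithm and analysis of \cite{WS} from minima to quantiles. For the theorem of \cite{WS} itself, we know of no earlier proof besides the original.

\subsection{Contributions and Paper Structure}

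\begin{itemize}
\item Section~\ref{sec:setup} recalls the problem and states two auxiliary lemmas.
\item Section~\ref{sec:se} states the algorithm and the theorem. The theorem is proved in Appendix~\ref{app:main}, and the auxiliary lemmas in Appendix~\ref{app:aux}.
\item Section~\ref{sec:disc} compares the two proofs, and states that the theorem fails unless elimination is permanent. The counterexample is in Appendix~\ref{app:reentry}, and plays no part in the proof of the theorem.
\end{itemize}

\section{Problem Setup}\label{sec:setup}

There are $n$ arms. Pulling arm $j$ reveals the next term of an i.i.d.\ sequence $X_{j,1},X_{j,2},\dotsc$ with mean $\mu_j$, and $\hat\mu_{j,i}$ denotes the average of the first $i$ terms. A known family $\Gc$ of non-empty, possibly overlapping groups covers the arms. We take $|\Gc|\ge2$, since otherwise no pulls are made. We write $\mu_G=\min_{j\in G}\mu_j$, and call any arm attaining this minimum a \emph{worst arm} of $G$.

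\subsection{Assumptions}

The assumptions are those under which the theorem is stated in \cite{WS}.

\begin{assumption}\label{as:noise}
Every arm satisfies $\mu_j\in[0,1]$ and is sub-Gaussian with parameter at most $\frac12$, that is, $\EE[e^{\lambda(X_{j,1}-\mu_j)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
\end{assumption}

\begin{assumption}\label{as:unique}
Exactly one group $G^*$ maximizes $\mu_G$.
\end{assumption}

Write $\mu^*=\mu_{G^*}$. The gap of arm $j$ is $\Delta_j=\max\{\Delta'_j,\Delta''_j,\Delta_0\}\in(0,1]$, where
\begin{equation}
\Delta'_j=\min_{G\ni j}(\mu_j-\mu_G),\qquad
\Delta''_j=\min_{G\ni j}(\mu^*-\mu_G),\qquad
\Delta_0=\min_{G\ne G^*}(\mu^*-\mu_G).
\end{equation}

\subsection{Auxiliary Results}

Given $\epsilon\in(0,1)$ and $\delta\in\big(0,\frac1e\log(1+\epsilon)\big)$, let $\gamma=8(1+\sqrt\epsilon)^2(1+\epsilon)$ and
\begin{equation}
r_i=\sqrt{\frac{\gamma}{16\,i}\log\frac{\log((1+\epsilon)i)}{\delta/n}},
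\qquad
\delta_0=\frac{2+\epsilon}{\epsilon/2}\Big(\frac{\delta}{\log(1+\epsilon)}\Big)^{1+\epsilon}.
\end{equation}
The radius $r_i$ is denoted by $U(i,\delta/n)$ in \cite{WS}.

\begin{lemma}\label{lem:conf}
{\em (Confidence Bounds; cf.\ \cite{JMNB,JN})}
The event $\Ec$ that $|\hat\mu_{j,i}-\mu_j|\le r_i$ for all arms $j$ and all $i\ge1$ has probability at least $1-\delta_0$.
\end{lemma}

\begin{lemma}\label{lem:inv}
{\em (Inversion of the Radius; cf.\ \cite{JMNB,JN})}
For $\Delta\in(0,1]$, let
\begin{equation}
B(\Delta)=\frac{2\gamma}{\Delta^2}\log\frac{2\log(\gamma(1+\epsilon)\Delta^{-2})}{\delta/n}.
\end{equation}
Then $B(\Delta)>3$, and $4r_i<\Delta$ for every integer $i\in[B(\Delta)-2,\,B(\Delta)]$.
\end{lemma}

\section{Successive Elimination}\label{sec:se}

An arm $j$ that has been pulled $t$ times has confidence bounds $\LCB(j)=\hat\mu_{j,t}-r_t$ and $\UCB(j)=\hat\mu_{j,t}+r_t$. We extend these to groups by
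\begin{equation}
\LCB(G)=\min_{j\in G}\LCB(j),\qquad \UCB(G)=\min_{j\in G}\UCB(j).
\end{equation}
In \cite{WS}, these minima are taken over the potential worst arms $m^{(G)}=\{j\in G:\LCB(j)\le\UCB(G)\}$. The values are the same, because both minimizers belong to $m^{(G)}$. In this notation, the algorithm is as follows.

\medskip
\noindent\textbf{Algorithm 1} (Successive Elimination \cite{WS}). Start with candidate groups $\Cc=\Gc$ and candidate arms $\Ac=\{1,\dotsc,n\}$. In epochs $i=1,2,\dotsc$, as long as $|\Cc|>1$:
\begin{enumerate}
\item Pull each arm of $\Ac$ once.
\item \emph{(Group test)} Keep $G\in\Cc$ if and only if $\LCB(G')\le\UCB(G)$ for all $G'\in\Cc$.
\item \emph{(Arm test)} Keep $j\in\Ac$ if and only if $\LCB(j)\le\UCB(G)$ for some remaining $G\in\Cc$ containing $j$.
\end{enumerate}
When the loop ends, return $\Cc$.
\medskip

An eliminated arm is never pulled again. This convention is discussed in Section~\ref{sec:disc}.

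\begin{thm}\label{thm:main}
{\em (Upper Bound for Successive Elimination \cite[Theorem~1]{WS})}
Let Assumptions~\ref{as:noise} and~\ref{as:unique} hold, and let $\epsilon\in(0,1)$ and $\delta\in\big(0,\frac1e\log(1+\epsilon)\big)$. With probability at least $1-\delta_0$, Algorithm~1 returns $\{G^*\}$, and its total number of pulls is at most
\begin{equation}\label{eq:bound}
\sum_{j=1}^n B(\Delta_j)=\sum_{j=1}^n\frac{2\gamma}{\Delta_j^2}\log\frac{2\log(\gamma(1+\epsilon)\Delta_j^{-2})}{\delta/n}.
\end{equation}
\end{thm}

Appendix~\ref{app:main} proves this by showing that, on $\Ec$, an arm can be pulled in epoch $i+1$ only if $\Delta_j\le4r_i$.

\section{Discussion}\label{sec:disc}

\paragraph{Comparison with the original proof.}
The proof in \cite[App.~A]{WS} consists of an inductive correctness lemma, followed by two cases with two subcases each, which are handled through three seven-step chains of inequalities. The confidence bound and its inversion are quoted. Here, the correctness lemma and all of the cases are replaced by Lemma~\ref{lem:key}.

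Working with group intervals also supplies a step omitted in \cite{WS}. The chains there control the lower confidence bound of the worst arm of $G^*$. The group test uses the smallest lower confidence bound in $G^*$, which may belong to another arm, and this is the quantity that we control in \eqref{eq:accurate}.

\paragraph{Permanence of elimination.}
The proof in \cite{WS} treats eliminated arms as no longer pulled, and explicitly relies on all remaining arms having equal sample counts. However, the displayed definitions there rebuild $m^{(G)}$ from all of $G$ in every epoch. Taken literally, they apply the arm test to every arm, so that an eliminated arm can re-enter. The theorem is false under that reading.

\begin{prop}\label{prop:reentry}
{\em (Failure Under Re-Entry)}
Suppose that Step~3 instead sets $\Ac$ to be all arms in $\{1,\dotsc,n\}$ that pass the arm test. There is a sequence of instances and parameters satisfying the hypotheses of Theorem~\ref{thm:main}, with $\delta_0\to0$, along which the number of pulls exceeds \eqref{eq:bound} with probability tending to one.
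\end{prop}

The proof is in Appendix~\ref{app:reentry}. It uses arms of $G^*$ that leave after one pull and return in succession, so that $G^*$ always contains an arm with a very low lower confidence bound.

\paragraph{Other implementation details.}
Two further choices do not affect Theorem~\ref{thm:main}. First, elimination may be made permanent within each group, by letting $m^{(G)}$ only shrink and taking the group minima over it. On $\Ec$, the set $m^{(G)}$ of a candidate group then retains its worst arms and contains only arms pulled in the current epoch. Thus \eqref{eq:valid} and \eqref{eq:accurate} are immediate, and the rest of the proof is unchanged.

Second, the indices in \cite{WS} can be read as running the group test on the previous epoch's bounds, with no test in the first epoch. Then \eqref{eq:group} holds with $r_{i-1}$ for $i\ge2$, and Lemma~\ref{lem:key} gives $\Delta_j\le4\max\{r_{i-1},r_i\}$. Lemma~\ref{lem:inv} excludes this at $i=\lfloor B(\Delta_j)\rfloor$ as well.

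\section{Conclusion}

We have obtained the elimination bound of \cite{WS} by applying the usual argument for a surviving arm to surviving groups too. We have also shown that the bound requires permanent elimination. Our counterexample uses a specially chosen noise distribution, and we do not know whether re-entry can invalidate the bound for Gaussian or Bernoulli rewards.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Upper Bound for Successive Elimination)}\label{app:main}

\begin{lemma}\label{lem:key}
{\em (Survivors Have Small Gaps)}
On $\Ec$, the group $G^*$ is never eliminated, and for each $i\ge1$, every arm $j$ pulled in epoch $i+1$ satisfies $\Delta_j\le4r_i$.
\end{lemma}

\begin{proof}
Each arm's interval contains its mean, so taking minima gives
\begin{equation}\label{eq:valid}
\LCB(G)\le\mu_G\le\UCB(G)
\end{equation}
for every group at every test. Hence $G^*$ always passes the group test, and the worst arms of a remaining group always pass the arm test.

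Now consider the end of epoch $i$. An arm pulled in this epoch has $i$ samples, so both of its bounds are within $2r_i$ of its mean. This applies to the worst arms of every $G\in\Cc$. It also applies to every arm of $G^*$ except those eliminated earlier, whose lower bounds exceeded $\UCB(G^*)\ge\mu^*$ at elimination and have not changed since. Therefore,
\begin{equation}\label{eq:accurate}
\UCB(G)\le\mu_G+2r_i\quad\text{for all }G\in\Cc,\qquad\qquad \LCB(G^*)\ge\mu^*-2r_i.
\end{equation}
If $j$ is pulled in epoch $i+1$, then the two tests just passed give
\begin{alignat}{2}
\mu^*-2r_i\le\LCB(G^*)&\le\UCB(G)\le\mu_G+2r_i &\qquad&\text{for every }G\in\Cc,\label{eq:group}\\
\mu_j-2r_i\le\LCB(j)&\le\UCB(G)\le\mu_G+2r_i &&\text{for some }G\in\Cc\text{ containing }j.\label{eq:arm}
\end{alignat}
By \eqref{eq:arm}, $\Delta'_j\le4r_i$. The set $\Cc$ includes a group containing $j$ and, as the algorithm has not stopped, a group other than $G^*$. So \eqref{eq:group} gives $\Delta''_j\le4r_i$ and $\Delta_0\le4r_i$.
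\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conf}, it suffices to work on $\Ec$. By Lemmas~\ref{lem:inv} and~\ref{lem:key}, arm $j$ is not pulled in epoch $\lfloor B(\Delta_j)\rfloor+1$, and hence not in any later epoch. Summing over $j$ gives \eqref{eq:bound}. Every epoch pulls a worst arm of $G^*$, so the algorithm stops, and since $G^*$ is never eliminated, it returns $\{G^*\}$.
\end{proof}

\section{Proofs of the Auxiliary Results}\label{app:aux}

Throughout this appendix, $q=1+\epsilon$.

\subsection{Proof of Lemma~\ref{lem:conf} (Confidence Bounds)}

Fix $j$, and let $S_i=i(\hat\mu_{j,i}-\mu_j)$. Doob's inequality states that a non-negative submartingale satisfies $\PP[\max_{i\le t}M_i\ge u]\le\EE[M_t]/u$ for $u>0$. Applying it to $e^{\pm4xS_i/N}$ and using Assumption~\ref{as:noise}, we have for all real $N\ge1$ and $x>0$ that
\[
\PP\Big[\max_{i\le N}|S_i|\ge x\Big]\le2e^{-2x^2/N}.
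\]
Let $\beta=\delta/\log q<1$, and let $k\ge1$ be an integer. Since $\gamma\ge8q^2$, every $i\in[q^{k-1},q^k)$ satisfies
\[
2(ir_i)^2=\frac{\gamma i}{8}\log\frac{n\log(qi)}{\delta}\ge q^{k+1}\log\frac{nk}{\beta}.
\]
Taking $N=q^k$, the probability that $|S_i|>ir_i$ for some such $i$ is at most $2(\beta/(nk))^q$. Summing over $j$ and $k$ gives $\PP[\Ec^c]\le2\beta^q\sum_{k\ge1}k^{-q}\le2(1+1/\epsilon)\beta^q\le\delta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:inv} (Inversion of the Radius)}

Let $a=\gamma/\Delta^2\ge8$, $b=\log(qa)>2$, and $z=2bn/\delta>2b$, so that $B(\Delta)=2a\log z>3$. For $i$ in the stated range, $\log(qi)\le b+\log(2\log z)<2z$. Since also $n/\delta<z/4$,
\[
\frac{16\,i\,r_i^2}{\Delta^2}=a\log\frac{n\log(qi)}{\delta}<a\log\frac{z^2}{2}=B(\Delta)-a\log2<i.
\]
Hence $4r_i<\Delta$. \qed

\section{Proof of Proposition~\ref{prop:reentry} (Failure Under Re-Entry)}\label{app:reentry}

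We choose the noise so that $\UCB(G^*)$ keeps reaching new highs, each of which readmits an arm. Gaussian densities with a periodic factor, as used below, are studied in \cite{BCG}. The tail estimates follow the classical proof of Cram\'er's theorem.

\subsection{The Noise Distribution}

Let $W$ have the symmetric density proportional to $e^{-2w^2}(2+\cos\omega w)$, where $\omega$ is a large constant. With $\rho=e^{-\omega^2/8}$ and $D=\log\frac{2+\rho}{2-\rho}>0$, a Gaussian integral gives
\[
\Lambda(\lambda):=\log\EE[e^{\lambda W}]=\frac{\lambda^2}{8}-\log\frac{2+\rho}{2+\rho\cos(\omega\lambda/4)}\in\Big[\frac{\lambda^2}{8}-D,\ \frac{\lambda^2}{8}\Big].
\]
In particular, $W$ is sub-Gaussian with parameter $\frac12$. For $\tau\in(0,101]$, define
\[
x(\tau)=\frac1{\sqrt{2\tau}},\qquad y(\tau)=\sqrt{x(\tau)^2-D/2},\qquad g(\tau)=x(\tau)-y(\tau)=\frac{D/2}{x(\tau)+y(\tau)}.
\]
Thus $2y(\tau)^2+D=1/\tau$. For large $\omega$, we have $y>\frac1{20}$ and $0<g<\frac14$, and $g$ is strictly increasing.

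Over any interval, $y$ falls by at least as much as $x$, which does not depend on $\omega$. We can therefore fix $\omega$ so large that for each $a=0,1,\dotsc,K$, with $K=80000$, there is a point $\tau_a\in(\frac a{800},\frac{a+1}{800}]$ satisfying $\cos(\omega y(\tau_a))=-1$. We then fix $\eta\in(0,\frac1{20})$ such that $g(\tau_a)-g(\tau_{a-1})\ge7\eta$ for $1\le a\le K$.

Let $\overline W_i$ be the average of $i$ independent copies of $W$. We claim that for some constant $\kappa>0$, all $i\ge1$, and all $u\ge\eta$,
\begin{align}
\PP[\overline W_i\ge u-2\eta]&\ge\kappa\,e^{-i(2u^2+D)},\label{eq:lowtail}\\
\PP[\overline W_i\ge u+\eta]&\le e^{-i(2u^2+D+4u\eta)}\qquad\text{if }\cos(\omega u)=-1.\label{eq:uptail}
\end{align}
Inequality \eqref{eq:uptail} is the Chernoff bound with $\lambda=4u$.

For \eqref{eq:lowtail}, tilt the law of $W$ by $e^{\lambda w-\Lambda(\lambda)}$. The tilted density is within a factor of $3$ of the $N(\frac\lambda4,\frac14)$ density, so its variance is at most $1$ and its mean is within $1$ of $\frac\lambda4$. By continuity, some $\lambda\ge0$ makes this mean equal to $u-\eta$. Consider the event $F=\{u-2\eta\le\overline W_i\le u\}$ under the tilted law. If $i\ge2/\eta^2$, it has probability at least $\frac12$ by Chebyshev's inequality. Otherwise, it has probability at least $(c\eta)^{2/\eta^2}$, because each sample lies in $[u-2\eta,u]$ with probability at least $c\eta$ for an absolute constant $c>0$. Let $\kappa$ be the smaller of these two bounds. Undoing the tilt gives $\PP[F]\ge\kappa e^{-i(\lambda u-\Lambda(\lambda))}$, and $\lambda u-\Lambda(\lambda)\le2u^2+D$.

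\subsection{The Instance}

For an integer $\ell\to\infty$, let $M=\lceil\ell e^\ell\rceil$, $\epsilon=\ell^{-2}$, and $\delta=\epsilon^3$, so that $\delta_0=O(\epsilon)$. Take $M$ arms with each of the means $0$, $\frac12$, and $1$, with independent additive noise distributed as $W$. The mean-$0$ arms form a group $G_0$, and the others form $G^*$. Every gap $\Delta_j$ equals $\frac12$, so \eqref{eq:bound} equals $(192+o(1))M\ell$. Moreover, uniformly over $1\le i\le101\ell$,
\[
r_i=x(i/\ell)\big(1+O(\ell^{-1}\log\ell)\big)=x(i/\ell)+o(1).
\]

Let $V_i$ be the minimum of $\hat\mu_{j,i}+r_i$ over the mean-$\frac12$ arms, and let $i_a=\lfloor\tau_a\ell\rfloor$. With probability tending to one, $\Ec$ holds together with the following three properties of the reward sequences.
\begin{itemize}
\item[(a)] \emph{$V_i\le\frac12+g(i/\ell)+3\eta$ for all $i\le101\ell$.}

By symmetry and \eqref{eq:lowtail} with $u=y(i/\ell)$, this fails at a given $i$ with probability at most $(1-\kappa e^{-\ell})^M\le e^{-\kappa\ell}$. A union bound over $i$ applies.

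\item[(b)] \emph{$V_{i_a}\ge\frac12+g(\tau_a)-3\eta$ for all $a$.}

By symmetry and \eqref{eq:uptail} with $u=y(\tau_a)$, this fails with probability at most $Me^{-\ell-\Omega(\ell)}=o(1)$.

\item[(c)] \emph{For each $a\ge1$, some mean-$1$ arm $k_a$ satisfies}
\[
g(\tau_{a-1})+3\eta<X_{k_a,1}-r_1-\tfrac12<g(\tau_a)-3\eta,
\qquad
\sum_{s=2}^tX_{k_a,s}\le2(t-1)\ \text{ for all }t\ge2.
\]
The first condition asks the first noise value to lie in a subinterval of $[0,\sqrt{\ell/2}\,]$ of length at least $\eta$, which has probability $\Omega(e^{-\ell})$. The second is independent of it, and fails with probability at most $\sum_{v\ge1}e^{-2v}<\frac12$. So all $M$ arms fail with probability $e^{-\Omega(\ell)}$.
\end{itemize}
By (c), when $k_a$ has $t$ samples with $2\le t\le\ell/200$, we have
\begin{equation}\label{eq:negative}
\LCB(k_a)\le2+\frac{r_1}{t}-r_t=2-x(t/\ell)\big(1-t^{-1/2}\big)+o(1)<0,
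\end{equation}
since $x(t/\ell)\ge10$.

\subsection{Behavior of the Algorithm}

The first paragraph of the proof of Lemma~\ref{lem:key} does not use permanence. Hence $G^*$ is never eliminated, and the $2M$ arms with means $0$ and $\frac12$ are pulled in every epoch. At the end of any epoch $i\le100\ell$ that is run, we have $\UCB(G^*)=V_i$, because $V_i<1$ by (a) while the mean-$1$ arms have upper bounds of at least $1$.

We claim that $\LCB(G^*)<0$ at the end of every such epoch. If $i\le i_1$, then $r_i\ge10$, and so $\LCB(G^*)\le V_i-2r_i<0$. Otherwise, $i_a<i\le i_{a+1}$ for some $1\le a<K$. By (a) and (c), the arm $k_a$ fails the arm test in epochs $1,\dotsc,i_{a-1}$, and keeps its single sample. By (b) and (c), it first passes the test in some epoch $s\in(i_{a-1},i_a]$. Since $i-s+1\le i_{a+1}-i_{a-1}\le\ell/200$, repeated use of \eqref{eq:negative} shows that $k_a$ is pulled in each of the epochs $s+1,\dotsc,i$ and ends each with a negative lower bound. This proves the claim.

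As $\UCB(G_0)\ge0$, the group $G_0$ survives the first $100\ell$ epochs, whether the group test uses the current bounds or those of the previous epoch. The algorithm therefore makes at least $200M\ell$ pulls, which exceeds \eqref{eq:bound} for large $\ell$. \qed

\end{document}
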